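# Heavy Tails with Gaussian Guarantees: The Sharp Calibration of the Symmetric alpha-Stable Mechanism for 1 ≤ α ≤ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Many systems that handle personal data state their protection in terms of the Gaussian mechanism. Zawacki and Abed proposed replacing it with the Symmetric alpha-Stable (SaS) mechanism, which is also closed under convolution and satisfies pure Differential Privacy. We determine exactly how much stable noise this replacement requires. Let $1\le\alpha\le2$ and let the noise have independent coordinates of scale $\gamma$. We prove that the SaS mechanism is at least as private as the Gaussian mechanism of standard deviation $\sigma$, for every query in every dimension and along the whole trade-off curve, if and only if
$$\gamma\ \ge\ \sqrt{2/\pi}\;\Gamma(1+1/\alpha)\,\sigma .$$
Equivalently, the peak of the stable density must be no higher than that of the Gaussian density. This criterion fails for every $\alpha<1$. For $1<\alpha\le2$, the replacement multiplies the mean absolute error of each coordinate by exactly $2/(\alpha\sin(\pi/\alpha))$.

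## 1. INTRODUCTION

A dataset is rarely queried only once. A model may be trained on it for thousands of steps, and each step may release a long vector. The noise in such a system must protect a client across all of these releases. Gaussian noise is the usual choice because its guarantee depends only on the Euclidean sensitivity of a query and composes exactly. Gaussian Differential Privacy (GDP), introduced by Dong et al. (2022), makes this guarantee a standard against which other mechanisms can be measured.

Zawacki and Abed (2025) showed that independent symmetric stable noise of index $\alpha\in[1,2)$ gives pure Differential Privacy, which Gaussian noise cannot. They observed that the two mechanisms have almost the same mean absolute error when $\alpha$ is near $2$ and the scales agree, and they recommended the stable mechanism. That comparison does not hold privacy fixed. Their bound on the privacy loss grows with the dimension and is explicit only for $\alpha=1$. It leaves open what stable noise costs if none of the Gaussian guarantee is to be given up.

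Other work on stable noise gives approximate or Rényi guarantees for gradient methods (Şimşekli et al., 2024; Dupuis et al., 2025). Exact calibrations are available for scalar log-concave noise, where the privacy loss is monotone (Vinterbo, 2022; Zhang et al., 2026). The stable privacy loss is not monotone. The work closest to ours concerns *shift inequalities*. Bobkov (1999) proved that a product measure with a subgaussian score satisfies a Gaussian shift inequality with some constant, and Barthe et al. (2001) developed equivalent forms of this inequality. Our reduction to the score follows these papers. A constant can also be obtained by converting pure privacy to GDP one coordinate at a time (Liu et al., 2022). The slope obtained in this way is $\sqrt{\pi/2}$ times the maximum of the score. It is too large by a factor $\pi/2$ at $\alpha=1$ and diverges as $\alpha\to2$. To our knowledge, the best constant was not known for any $\alpha\in(1,2)$.

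We make three contributions. Put
$$c_\alpha=\sqrt{2/\pi}\;\Gamma(1+1/\alpha).$$
First, for $1\le\alpha\le2$, the SaS mechanism is $(c_\alpha\Delta_2/\gamma)$-GDP on every query of $\ell_2$-sensitivity $\Delta_2$ (Theorem 15). Second, no smaller constant works for all queries, and the statement is false for every $\alpha<1$ (Theorems 16 and 17). Third, for $1<\alpha\le2$, we obtain the exact cost of the replacement in mean absolute error (Corollary 18).

Section 2 collects the definitions and the results that we cite. Section 3 describes the score of the SaS density. Section 4 proves the privacy guarantee, and Section 5 proves the lower bounds. Section 6 computes the error, and Section 7 discusses the scope of the results.

## 2. BACKGROUND

Throughout, $N$ is a standard normal variable with density $\phi$ and distribution function $\Phi$. We write $\bar\Phi=1-\Phi$ and $\Phi_0=\Phi-\frac12$. The function $I=\phi\circ\Phi^{-1}$ is concave, symmetric about $\frac12$, increasing on $[0,\frac12]$, and zero at $0$.

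### 2.1 Differential Privacy

A query $f$ maps datasets to $\mathbb R^m$. Its sensitivity $\Delta_2$ is the supremum of $\|f(\mathcal D_1)-f(\mathcal D_2)\|_2$ over neighboring datasets. A *test* is a measurable function with values in $[0,1]$.

**Definition 1** (Gaussian Differential Privacy) The trade-off function of two laws is
$$T(P,P')(x)=\inf\{1-\mathbb E_{P'}h:\ h\text{ a test},\ \mathbb E_Ph\le x\}.$$
Let $G_\mu=T(N,N+\mu)$. Then $T(P,P')\ge G_\mu$ exactly when
$$\Phi^{-1}(\mathbb E_{P'}h)\le\Phi^{-1}(\mathbb E_Ph)+\mu\quad\text{for every test }h. \tag{1}$$
A mechanism is $\mu$-GDP if its output laws satisfy (1) on all neighboring datasets. ◀

On a given pair of datasets, the Gaussian mechanism of standard deviation $\sigma$ has trade-off function $G_\mu$ with $\mu=\|f(\mathcal D_1)-f(\mathcal D_2)\|_2/\sigma$.

**Lemma 2** (Composition; Dong et al., 2022) If $T(P_i,P_i')\ge G_{\mu_i}$ for each $i$, then the product laws have trade-off function at least $G_\mu$, where $\mu^2=\sum_i\mu_i^2$. The same rule holds for the adaptive composition of $\mu_i$-GDP mechanisms.

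### 2.2 Stable Densities

Let $Y$ have characteristic function $e^{-|t|^\alpha}$ and density $p_Y$. For $0<\alpha<2$, put $\beta=\alpha/2$, and let $A>0$ be independent of $N$ with $\mathbb Ee^{-sA}=e^{-s^\beta}$.

**Lemma 3** (Representations; Zolotarev, 1986; Nolan, 2020)

(a) $Y$ has the law of $\sqrt{2A}\,N$, and $\mathbb EA^{-s}=\Gamma(1+s/\beta)/\Gamma(1+s)$ for $s>-\beta$. As $y\to\infty$, $y^{1+\alpha}p_Y(y)$ tends to a positive constant.

(b) Let $1<\alpha<2$. For $0<\theta<\pi/2$, put
$$\theta_0=\pi\Big(1-\frac\alpha2\Big),\quad\theta_1=\theta_0+(\alpha-1)\theta,\quad\theta_2=\theta_1+\theta,\quad\xi(\theta)=\frac{\sin\theta\,\sin^{\alpha-1}\theta_1}{\sin^\alpha\theta_2}.$$
Then $\xi$ increases strictly from $0$ to $\infty$, and for $y>0$,
$$\Pr[Y>y]=\frac1\pi\int_0^{\pi/2}\exp\big(-(y^\alpha\xi(\theta))^{1/(\alpha-1)}\big)\,d\theta. \tag{2}$$

Equation (2) is Zolotarev's formula with the angle measured from $\pi/2$.

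**Lemma 4** (Mittag-Leffler Density; Ferreira and Simon, 2024) The density of $A^{-\beta}$ is log-concave on $(0,\infty)$ if and only if $\beta\le\beta_*$, where $\beta_*=0.7716\ldots$

**Lemma 5** (Three Classical Tools)

(a) (Steutel; see Sato, 1999, Section 51.) If $0\le q\le1$ is measurable and $\int_0^1q(s)\,ds/s<\infty$, there is a random variable $V\ge0$ such that, for all $\lambda\ge0$,
$$\exp\Big(-\int_0^\infty\Big(\frac1s-\frac1{s+\lambda}\Big)q(s)\,ds\Big)=\mathbb E\frac1{1+\lambda V}.$$

(b) (Schoenberg; see Karlin, 1968.) Convolution with the density of a convergent sum of independent Laplace variables does not increase the number of sign changes of an integrable function.

(c) (Ball, 1988; see Brazitikos et al., 2014, Section 2.5.) If $F$ is log-concave and integrable on $\mathbb R^2$ with $F(0)>0$, then $v\mapsto\big(\int_0^\infty wF(wv)\,dw\big)^{-1/2}$ is convex.

## 3. The Symmetric alpha-Stable Mechanism and Its Score

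**Definition 6** (SaS Mechanism and Domination) The SaS mechanism with parameters $(\alpha,\gamma)$ releases $f(\mathcal D)+\gamma(Y_1,\dots,Y_m)$, where the $Y_i$ are independent copies of $Y$. It *dominates* a Gaussian mechanism if its trade-off function is pointwise at least as large for every $m$, every query, and every pair of neighboring datasets. ◀

When $\alpha=2$, the mechanism is Gaussian with $\sigma=\gamma/c_2$. For $\alpha<2$, we rescale the noise so that its density has the same peak as $\phi$. Put $W=(2A)^{-1/2}/c_\alpha$ and $X=N/W$, so that $X$ has the law of $c_\alpha Y$. By Lemma 3(a),
$$w_k:=\mathbb EW^k=\frac{\Gamma(1+k/\alpha)}{\Gamma(1+k/2)}\Big(\frac{\Gamma(3/2)}{\Gamma(1+1/\alpha)}\Big)^k,\qquad w_1=1. \tag{3}$$
The density, tail, and score of $X$ are
$$p(x)=\mathbb E[W\phi(xW)],\qquad Q(x)=\mathbb E\,\bar\Phi(xW),\qquad\psi=-p'/p.$$
In particular $p(0)=\phi(0)$. The score is odd, and it is positive and analytic on $(0,\infty)$.

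The next lemma uses the factorization by which Kwaśnicki (2020) proved that stable densities are bell-shaped.

**Lemma 7** (Shape of the Score) Let $0<\alpha<2$.

(a) On $[0,\infty)$, the score first increases strictly from $0$ and then decreases strictly to $0$.

(b) Let $\kappa,x_1>0$. If $Q\le\kappa p$ at $0$ and at $x_1$, then $Q\le\kappa p$ on $[0,x_1]$.

**Proof** (a) With $U(s)=s^\beta\sin(\pi\beta)/\pi$, we have
$$|t|^\alpha=\int_0^\infty\Big(\frac1s-\frac1{s+t^2}\Big)U(s)\,ds.$$
Split $U$ into its integer and fractional parts. The integer part contributes the factor $\prod_{k\ge1}(1+t^2/s_k)^{-1}$ to $e^{-|t|^\alpha}$, where $U(s_k)=k$ and $\sum_k1/s_k<\infty$. By Lemma 5(a), the fractional part contributes $\mathbb E(1+t^2V)^{-1}$. This factor tends to zero as $t\to\infty$, so $V>0$ almost surely. Thus $p$ is the convolution of a density covered by Lemma 5(b) with a scale mixture $g$ of Laplace densities.

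The density $g$ is even, and it is decreasing and log-convex on $(0,\infty)$. For $d>0$, the ratio $g(x-d)/g(x)$ is therefore at most $1$ for $x\le d/2$, increasing on $(d/2,d)$, and nonincreasing on $(d,\infty)$. Its one-sided limits at $d$ agree. Hence, for $t>0$, the function $g(x-d)-e^{td}g(x)$ changes sign at most twice. By Lemma 5(b), so does $p(x-d)-e^{td}p(x)$.

Dividing by $d$ and letting $d\to0$ shows that $\psi-t$ changes sign at most twice. Since $\psi(0)=0$ and $t>0$ is arbitrary, $\psi$ is quasi-concave on $[0,\infty)$. Its limit at infinity is $0$, because otherwise $p$ would decay exponentially. Analyticity makes the monotonicity strict.

(b) The function $\kappa p-Q$ has derivative $(1-\kappa\psi)p$. By (a), it either increases throughout, or increases, decreases, and increases again. It tends to $0$, so it is negative on its last interval of increase. Before that interval it is quasi-concave, and the claim follows. ∎

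## 4. Gaussian Differential Privacy of the SaS Mechanism

The guarantee will follow from the inequality
$$\mathbb E(\psi(X)-t)_+\le\mathbb E(N-t)_+\qquad\text{for all }t\in\mathbb R. \tag{4}$$
Both sides equal $\phi(0)$ at $t=0$, so no constant factor may be lost in the proof. We argue by contradiction. A violation of (4) produces a point at which the tail $Q$ is large relative to the density $p$. We then exclude such a point, by convexity when $\alpha\le3/2$ and by an explicit tail estimate when $\alpha\ge3/2$.

### 4.1 Consequences of a Violation

For $x>0$, define
$$S(x)=\frac{\Phi_0(x)}{x\phi(x)}=1+\frac{x^2}{3}+\frac{x^4}{3\cdot5}+\cdots,\qquad C(x)=Q(x)-\mathbb E[W\bar\Phi(xW)].$$

**Lemma 8** (Structure of a Violation) Suppose that (4) fails. Then there exist $b>0$ and $0<z<t\le\sqrt{w_3}\,z$ such that $\psi(b)=t$ and
$$p(b)<\int_z^tx\phi(x)\,dx, \tag{5}$$
$$Q(b)\ge\int_z^t\frac xt\,(1+S(x))\,\phi(x)\,dx, \tag{6}$$
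$$Q(b)\ge C(\tau)+\int_z^t\phi(x)\,dx\qquad\text{for all }0<\tau\le t/w_3. \tag{7}$$

**Proof** Subtract the right side of (4) from the left. By symmetry, the difference is even in $t$. It vanishes at $0$ and is negative for $t\ge\max\psi$, so it has a positive maximum at some $t\in(0,\max\psi)$. By Lemma 7(a), the set $\{\psi>t\}$ is an interval $(a,b)$ with $0<a<b<\infty$ and $\psi(a)=\psi(b)=t$. The difference is differentiable because $\psi(X)$ has no atoms. Stationarity and positivity give
$$Q(a)-Q(b)=\bar\Phi(t),\qquad p(a)-p(b)>\phi(t). \tag{8}$$
Define $z>0$ by $\phi(z)=p(a)$. Then $z<t$, and (5) follows. With $s=\frac12-Q(a)$, the first part of (8) reads
$$Q(b)=\Phi_0(t)-s. \tag{9}$$

The function $\Lambda(u)=-\log\mathbb E[We^{-uW^2}]$ is concave, with $\Lambda(0)=0$ and $\Lambda'(0)=w_3$. It satisfies $p(x)=\phi(0)e^{-\Lambda(x^2/2)}$. Put $\rho=z/a$, so that $\rho^2$ is the slope of the chord of $\Lambda$ over $[0,a^2/2]$. Concavity gives
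$$\rho^2\le w_3,\qquad t=a\Lambda'(a^2/2)\le\rho z,\qquad p(x)\le\phi(\rho x)\ \text{ on }[0,a].$$
Hence $t\le\sqrt{w_3}\,z$, $t\le w_3a$, and $s\le\Phi_0(z)/\rho\le z\Phi_0(z)/t$. By (9), $tQ(b)\ge t\Phi_0(t)-z\Phi_0(z)$, which is (6).

For (7), we apply Jensen's inequality twice, using the probability weight $W$. First,
$$\phi(z)=\mathbb E\big[W\,I(\bar\Phi(aW))\big]\le I\big(Q(a)-C(a)\big).$$
The argument on the right is at most $\frac12$, so $\bar\Phi(z)\le Q(a)-C(a)$. By (9),
$$Q(b)\ge C(a)+\int_z^t\phi(x)\,dx. \tag{10}$$
Second, (8) and the subadditivity of $I$ give
$$\phi(t)<\mathbb E\big[W\,I\big(\bar\Phi(aW)-\bar\Phi(bW)\big)\big]\le I\big(\bar\Phi(t)-C(a)+C(b)\big).$$
The last argument is again at most $\frac12$, so $C(a)<C(b)$.

Finally, $C'(x)/\phi(x)=\mathbb E\big[(W-1)We^{-x^2(W^2-1)/2}\big]$ is decreasing in $x>0$. Thus $C$ is quasi-concave, and $C(a)\ge\min\{C(\tau),C(b)\}$ for $0<\tau\le a$. Since $C(a)<C(b)$, we have $C(a)\ge C(\tau)$. Together with (10) and $t/w_3\le a$, this proves (7). ∎

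### 4.2 The Range $1\le\alpha\le3/2$

**Lemma 9** (Log-Concavity of the Mixing Variable) If $1\le\alpha\le3/2$, then $W$ has a log-concave density.

**Proof** Let $\Xi=A^{-\beta}$ have density $M$, and put $L=\log M$. Since $\beta\le3/4$, Lemma 4 gives $L''\le0$. We first show that $xL'(x)\le2/3$.

We have $\mathbb E\,\Xi^s=\Gamma(1+s)/\Gamma(1+\beta s)$. Malmstén's formula,
$$\log\Gamma(1+s)=\Gamma'(1)s+\int_0^\infty\frac{e^{-su}-1+su}{u(e^u-1)}\,du,$$
shows that $-\log\Xi$ is infinitely divisible with Lévy density $k(u)/u$, where
$$k(u)=\frac1{e^u-1}-\frac1{e^{u/\beta}-1}.$$
Put $q=e^{-u/3}$. Since $\beta\le3/4$,
$$k(u)\ge\frac{q^3}{(1+q+q^2)(1-q^4)}\ge q^5.$$
The second inequality holds because
$$q^2(1+q+q^2)(1-q^4)\le\tfrac32(q^2+q^4)(1-q^4)\le\tfrac32\Big(\tfrac2{3\sqrt3}+\tfrac14\Big)<1.$$

An exponential variable of rate $5/3$ has Lévy density $q^5/u$. We can therefore factor $\Xi$ in law as $B\,\Xi'$, where $B$ has density $\frac53x^{2/3}$ on $(0,1)$ and is independent of $\Xi'>0$. Thus
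$$x^{-2/3}M(x)=\tfrac53\,\mathbb E\big[(\Xi')^{-5/3}\mathbf 1_{\{x<\Xi'\}}\big]$$
is nonincreasing, which gives $xL'(x)\le2/3$.

The variable $W$ is a constant multiple of $\Xi^{1/\alpha}$, whose density is $\alpha w^{\alpha-1}M(w^\alpha)$. With $x=w^\alpha$, the second derivative of the logarithm of this density is
$$w^{-2}\big[(\alpha-1)(\alpha xL'(x)-1)+\alpha^2x^2L''(x)\big]\le0.\qquad∎$$

**Lemma 10** (Score Inequality, Lower Range) Inequality (4) holds for $1\le\alpha\le3/2$.

**Proof** Let $f_W$ be the density of $W$. Apply Lemma 5(c) to $F(n,w)=\phi(n)f_W(w+\epsilon)$ along the line $v=(x,1)$, and let $\epsilon\downarrow0$. This shows that $p^{-1/2}$ is convex. Its tangent at $b>0$ gives
$$p(b+x)\le p(b)\big(1+\psi(b)x/2\big)^{-2}\qquad(x\ge0).$$
Integrating, $\psi(b)Q(b)\le2p(b)$ for every $b>0$. If (4) failed, then (5), (6), and $S\ge1$ would give $\psi(b)Q(b)>2p(b)$. ∎

### 4.3 The Range $3/2\le\alpha<2$

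Throughout this subsection, $3/2\le\alpha<2$, and
$$\eta=\frac1\alpha-\frac12\in\Big(0,\frac16\Big],\qquad r=\frac\alpha{\alpha-1}\in(2,3].$$
Both $C$ and the heavy tail of $X$ have order $\eta$ as $\alpha\to2$. We compare their constants, beginning with $C$.

**Lemma 11** (Moment Bounds) We have $c_\alpha\le0.7203$ and $w_3\le1.44$. Moreover, $C(x)\ge0.772\,\eta\,x\phi(x)$ for all $x>0$.

**Proof** Since $\Gamma$ increases on $[\frac32,2]$, we have $c_\alpha\le c_{3/2}<0.7203$.

Regard (3) as a function of $u=1/\alpha\in[\frac12,\frac23]$, and let primes denote derivatives in $u$. Each $w_k$ equals $1$ at $u=\frac12$. At $u=\frac23$, to five decimals,
$$w_2=1.14747,\qquad w_3=1.42342,\qquad w_4=1.86325. \tag{11}$$
Put $\ell_k=(\log w_k)'$, and let $\Psi$ be the digamma function. Its series and multiplication formula give
$$\ell_k=k[\Psi(1+ku)-\Psi(1+u)]=\sum_{n\ge1}\frac{k(k-1)u}{(n+u)(n+ku)},\qquad\ell_k'=\sum_{j=1}^{k-1}\Big[\Psi'\Big(u+\frac jk\Big)-\Psi'(u+1)\Big].$$
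For $k\ge2$, both expressions are positive. Hence $w_3\le1.44$ by (11), and
$$w_2-1\ge\log w_2\ge\eta\,\ell_2(\tfrac12)=(4\log2-2)\eta\ge0.772\,\eta. \tag{12}$$

Termwise comparison gives $\ell_3\le\frac23\ell_4$, $\ell_2\le\frac13\ell_4$, and $\ell_3'\le\ell_4'$. In particular, $w_4\ge\max\{w_2,w_3\}$. Monotonicity in $u$ gives $\ell_4\ge8\log2-2$ and $\ell_2'\le4-\pi^2/3$. Since $w_k''=w_k(\ell_k^2+\ell_k')$,
$$(w_4-w_3-3w_2)''\ge w_4\big(\tfrac29\ell_4^2-3\ell_2'\big)\ge w_4(2.79-2.14)>0.$$
The convex function $w_4-w_3-3(w_2-1)$ vanishes at $u=\frac12$ and is negative at $u=\frac23$ by (11). Therefore
$$w_4-w_3\le3(w_2-1). \tag{13}$$

Because $\mathbb EW=1$,
$$C(x)=\mathbb E\big[(W-1)(\Phi(xW)-\Phi(x))\big]=x\,\mathbb E\Big[(W-1)^2\int_0^1\phi\big(x(1+s(W-1))\big)\,ds\Big].$$
The weight $(W-1)^2\,ds$ has total mass $w_2-1$. After normalization, the mean of $(1+s(W-1))^2$ under this weight is $(w_4-w_3)/(3(w_2-1))$, which is at most $1$ by (13). The function $v\mapsto\phi(x\sqrt v)$ is convex and decreasing, so Jensen's inequality gives $C(x)\ge(w_2-1)x\phi(x)$. Now apply (12). ∎

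To bound the tail, we need two properties of the function $\xi$ in (2).

**Lemma 12** (Bounds on Zolotarev's Function)

(a) The ratio $\theta/\xi(\theta)$ is nondecreasing on the interval where $\xi(\theta)\le2^{-\alpha}$.

(b) $\xi(\theta_0/4)\ge3^{-\alpha}$.

**Proof** (a) We have
$$(\log\xi)'=\cot\theta+(\alpha-1)^2\cot\theta_1-\alpha^2\cot\theta_2,$$
and $\cot\theta\le1/\theta$. It suffices to show $\cot\theta_1\le r^2\cot\theta_2$, which is equivalent to
$$\sin(\theta_1+\theta_2)\ge\frac{r^2+1}{r^2-1}\,\sin\theta. \tag{14}$$
Note that $\theta\le\theta_1\le\pi/2$ and $1/\alpha\le2/3$. The assumption $\xi\le2^{-\alpha}$ thus gives $\sin^2\theta\,\sin\theta_1\le1/8$. In particular, $\theta\le\pi/6$.

Suppose that $\theta_1\le\pi/4$. Then $3\theta\le\theta_1+\theta_2\le\pi/2+\theta$. The left side of (14) is at least $\min\{\sin3\theta,\cos\theta\}\ge\sqrt3\sin\theta$, while the coefficient on the right is at most $5/3$.

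Suppose instead that $\theta_1>\pi/4$. Since $\theta_1\le5\pi/6-\pi\alpha/3$, we have $\alpha<7/4$, so the coefficient in (14) is below $1.45$. Also $\sin^2\theta<\sqrt2/8$ and $\pi/2<\theta_1+\theta_2\le\pi/2+2\theta$. Hence
$$\sin(\theta_1+\theta_2)\ge\cos2\theta>0.64>1.45\sin\theta.$$

(b) At $\theta=\theta_0/4=\pi(2-\alpha)/8$, we have $\theta_1=(3+\alpha)\theta$ and $\theta_2=(4+\alpha)\theta$. The functions $\sin x/x$ and $e^{x^2/6}\sin x/x$ decrease on $(0,\pi)$. Applying the second to $\sin\theta_2/\sin\theta$ and the first to $\sin\theta_2/\sin\theta_1$ gives
$$-\log\xi\le\log(4+\alpha)-\frac{(4+\alpha)^2-1}{6}\,\theta^2+(\alpha-1)\log\frac{4+\alpha}{3+\alpha}.$$
With $s=\alpha-\frac32\in[0,\frac12)$, the right side is at most
$$(1.7048+0.182s)-0.75(\tfrac12-s)^2+(0.1004+0.201s)\le1.6177+1.133s.$$
This is less than $1.6479+1.0986s\le\alpha\log3$. ∎

**Lemma 13** (Tail Versus Density) We have
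$$Q(x)\le1.775\,p(x)\qquad\text{for }0\le x\le2.4\,\alpha c_\alpha, \tag{15}$$
$$Q(x)-\frac{p(x)}\tau\le0.112\,\eta\,\tau^{3/2}\qquad\text{for }x\ge2.4\,\alpha c_\alpha,\ \ 0<\tau\le0.82. \tag{16}$$

**Proof** Take $x$ and $\tau$ as in (16). Put $y=x/c_\alpha\ge2.4\alpha$ and $\lambda=c_\alpha\tau\le0.591$. Let $\theta(\xi)$ be the inverse of $\xi(\theta)$, and write $Z=(y^\alpha\xi)^{1/(\alpha-1)}$. Equation (2) and its derivative give
$$Q(x)-\frac{p(x)}\tau=\frac1\pi\int_0^\infty\chi(\xi)\,d\theta(\xi),\qquad\chi(\xi)=e^{-Z}\Big(1-\frac{rZ}{\lambda y}\Big). \tag{17}$$
The function $\chi$ decreases up to the point $\xi_*$ where $Z=1+\lambda y/r$. After that point it increases and remains negative.

We first check that $\xi_*\le3^{-\alpha}$, that is, $1+\lambda y/r\le(y/3)^r$. The ratio of the right side to the left increases with $y$, so it suffices to show
$$1+1.42(\alpha-1)\le(0.8\alpha)^r.$$
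The derivative in $\alpha$ of the ratio of the right side to the left has the sign of
$$\frac{\alpha-1}{1+1.42(\alpha-1)}-\log(0.8\alpha),$$
which is decreasing. The ratio is therefore smallest at an endpoint. At $\alpha=\frac32$ and $\alpha=2$, the inequality reads $1.71\le1.728$ and $2.42\le2.56$.

Put $\xi_1=2^{-\alpha}$ and $R=\theta(\xi_*)/\xi_*$. By Lemma 12(a), $\theta(\xi)\le R\xi$ on $[0,\xi_*]$ and $\theta(\xi)\ge R\xi$ on $[\xi_*,\xi_1]$. Discard the negative contribution of $\xi>\xi_1$ in (17) and integrate by parts. The signs of $\chi'$ and $\chi(\xi_1)$ give
$$\int_0^\infty\chi\,d\theta\le\chi(\xi_1)\theta(\xi_1)-\int_0^{\xi_1}\theta\chi'\,d\xi\le R\int_0^{\xi_1}\chi\,d\xi. \tag{18}$$
Since $\xi_*\le3^{-\alpha}$, the two parts of Lemma 12 also give
$$R\le3^\alpha\theta_0/4=3^\alpha\pi\alpha\eta/4. \tag{19}$$

Next, let $J=\int_0^{\xi_1}e^{-Z}d\xi\le\Gamma(\alpha)y^{-\alpha}$, and let $Z_1=(y/2)^r$ be the value of $Z$ at $\xi_1$. Differentiating $\xi e^{-Z}$ shows that
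$$\int_0^{\xi_1}rZe^{-Z}d\xi=\alpha\big(J-\xi_1e^{-Z_1}\big).$$
We have $Z_1\ge(1.2\alpha)^r\ge e^{1.7}$, because the minimum of $\alpha\log(1.2\alpha)-1.7(\alpha-1)$ is $1.7-e^{0.7}/1.2>0$. Since $Z\le Z_1\xi/\xi_1$ on $[0,\xi_1]$,
$$\frac{\xi_1e^{-Z_1}}J\le\frac{Z_1}{e^{Z_1}-1}\le0.024.$$
Combining these bounds with (17)–(19) yields
$$Q(x)-\frac{p(x)}\tau\le\frac{\eta\,\Gamma(1+\alpha)}4\Big(\frac3y\Big)^\alpha\Big(1-\frac{0.976\,\alpha}{\lambda y}\Big)_+. \tag{20}$$

For $y=2.4\alpha$ and $\tau=1/1.775$, we have $\lambda y\le0.974\alpha$, so the right side of (20) vanishes. Thus (15) holds at its right endpoint. It also holds at $0$, where $Q=\frac12$ and $p=\phi(0)$. Lemma 7(b) completes the proof of (15).

Finally, maximize the right side of (20) over $y>0$. The maximum occurs at $\lambda y=0.976(1+\alpha)$. Since $3c_\alpha/0.976\le2.22$, its value is at most
$$\frac{\eta\,\Gamma(1+\alpha)\,(2.22\tau)^\alpha}{4(1+\alpha)^{1+\alpha}}.$$
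The coefficient of $\eta$ decreases in $\alpha$, because its logarithmic derivative is
$$\Psi(1+\alpha)-\log(1+\alpha)-1+\log(2.22\tau)<0.$$
At $\alpha=\frac32$, the coefficient is less than $0.112\,\tau^{3/2}$. This proves (16). ∎

**Lemma 14** (Score Inequality, Upper Range) Inequality (4) holds for $3/2\le\alpha<2$.

**Proof** We use two bounds on $S$, valid for all $x>0$:
$$1+S(x)\ge2.13x,\qquad2.2+S(x)\ge2.93x. \tag{21}$$
To verify them, note that $S''\ge2/3$ and $S'(x)=1/x+(x-1/x)S(x)$. For the first bound, the difference of the two sides exceeds $0.018$ at $x=1.4$, where its derivative has magnitude below $0.05$. For the second, the difference exceeds $0.020$ at $x=1.6$, where its derivative has magnitude below $0.15$. The minima are thus at least $0.018-\frac34(0.05)^2$ and $0.020-\frac34(0.15)^2$, which are positive.

Suppose that (4) fails, and take $b,z,t$ from Lemma 8. By Lemma 11, $x/t\ge1/1.2$ on $[z,t]$. Then (5), (6), and the first bound in (21) give $Q(b)>1.775\,p(b)$. By (15), $b>2.4\,\alpha c_\alpha$.

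Put $\tau=\min\{2t/3,\,0.82\}$, so that $\tau\le t/w_3$. On $[z,t]$, the inequality $S\ge1$ and the second bound in (21) give
$$\frac12\Big[1+\frac xt(1+S(x))\Big]\ge\max\Big\{\frac{3x}{2t},\ \frac{2.93x}{2.4}\Big\}\ge\frac x\tau.$$
Average (6) and (7), and then apply (5) and Lemma 11:
$$Q(b)-\frac{p(b)}\tau>\frac{C(\tau)}2\ge0.386\,\phi(0.82)\,\eta\tau>0.109\,\eta\tau.$$
By (16), the left side is at most $0.112\sqrt{0.82}\,\eta\tau<0.102\,\eta\tau$. This is a contradiction. ∎

### 4.4 The Privacy Guarantee

The two ranges together give the main result.

**Theorem 15** (The SaS Mechanism is GDP) Let $1\le\alpha\le2$, and let $\mathbf Y$ have $m$ independent coordinates distributed as $Y$. For every $\gamma>0$ and $v\in\mathbb R^m$,
$$T(\gamma\mathbf Y,\ \gamma\mathbf Y+v)\ \ge\ G_{c_\alpha\|v\|_2/\gamma}.$$
In particular, the SaS mechanism is $(c_\alpha\Delta_2/\gamma)$-GDP on every query of sensitivity $\Delta_2$.

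**Proof** For $\alpha=2$ there is equality. Let $\alpha<2$, so that (4) holds by Lemmas 10 and 14.

Fix a test $h$ on $\mathbb R$ and put $u(d)=\mathbb Eh(X+d)$. Since $p>0$, either $u$ is identically $0$ or $1$, or $0<u<1$ everywhere. Assume the latter. The function $u$ is continuously differentiable because $p'$ is integrable. For every real $t$,
$$u'(d)=\mathbb E[h(X+d)\psi(X)]\le\mathbb E(\psi(X)-t)_++tu(d)\le\phi(t)-t\bar\Phi(t)+tu(d).$$
Choose $t$ so that $\bar\Phi(t)=u(d)$. This gives $u'\le I(u)$, or $(\Phi^{-1}\circ u)'\le1$. By (1) and the symmetry of $X$, we obtain $T(X,X+d)\ge G_{|d|}$.

After rescaling, the $i$th coordinate of the mechanism is the pair $(X,\ X+c_\alpha v_i/\gamma)$. Lemma 2 completes the proof. ∎

## 5. Optimality of the Noise Scale

We now show that the constant in Theorem 15 cannot be reduced and that the range of $\alpha$ cannot be extended.

**Theorem 16** (Exact Calibration) Let $1\le\alpha\le2$.

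(a) Suppose that, on some pair of neighboring datasets, the query changes by $\Delta>0$ in one coordinate. Put $d=c_\alpha\Delta/\gamma$. If the SaS mechanism is $\mu$-GDP, then, with $w_3$ given by (3),
$$\mu\ge d\Big(1-\frac{(w_3-1)\,d^2e^{d^2/8}}{24}\Big).$$

(b) The SaS mechanism dominates the Gaussian mechanism of standard deviation $\sigma$ if and only if $\gamma\ge c_\alpha\sigma$.

**Proof** The case $\alpha=2$ is immediate, so let $\alpha<2$.

(a) Apply (1) to the test $\mathbf 1_{(d/2,\infty)}$ of the rescaled coordinate. This gives $\Phi_0(\mu/2)\ge\int_0^{d/2}p$. By Jensen's inequality,
$$p(x)\ge\phi(\sqrt{w_3}\,x)\ge\phi(x)-\phi(0)(w_3-1)x^2/2.$$
If $\mu<d$, it follows that
$$\phi(d/2)\,\frac{d-\mu}2\le\Phi_0(d/2)-\Phi_0(\mu/2)\le\phi(0)(w_3-1)\frac{d^3}{48},$$
which rearranges to the claim.

(b) Sufficiency is Theorem 15. For necessity, apply (a) to a scalar query of sensitivity $\Delta$, with $\mu=\Delta/\sigma$, and let $\Delta\to0$. ∎

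Part (a) also shows that little is lost at moderate privacy levels. For a scalar query with $\alpha=1.9$ and $c_\alpha\Delta_2/\gamma=1$, the smallest valid $\mu$ lies between $0.997$ and $1$.

**Theorem 17** (The Threshold at $\alpha=1$) If $0<\alpha<1$ and $\gamma=c_\alpha\sigma$, then the SaS mechanism does not dominate the Gaussian mechanism, even for scalar queries.

**Proof** Domination would give $T(X,X+d)\ge G_d$ for every $d>0$. Apply (1) to the test $\mathbf 1_{[0,b]}$ and differentiate at $d=0$. This yields
$$\phi(0)-p(b)\le I\big(\tfrac12-Q(b)\big)=\phi(0)-\big(\sqrt{\pi/2}+o(1)\big)Q(b)^2\qquad(b\to\infty).$$
By Lemma 3(a), $p(b)$ has order $b^{-1-\alpha}$ and $Q(b)^2$ has order $b^{-2\alpha}$. When $\alpha<1$, the inequality fails for large $b$. ∎

## 6. Error Analysis

Stable noise with $\alpha<2$ has infinite variance. We therefore use the measure of error chosen by Zawacki and Abed (2025), the mean absolute error of a coordinate. For $\alpha>1$, it is $\mathbb E|\gamma Y|=\frac{2\gamma}\pi\Gamma(1-1/\alpha)$.

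**Corollary 18** (Exact Cost of Replacing the Gaussian) Let $1<\alpha\le2$. Among SaS mechanisms of index $\alpha$ that dominate the Gaussian mechanism of standard deviation $\sigma$,
$$\min_\gamma\frac{\mathbb E|\gamma Y|}{\mathbb E|\sigma N|}=\frac2{\alpha\sin(\pi/\alpha)}.$$

**Proof** By Theorem 16(b), the minimum is attained at $\gamma=c_\alpha\sigma$. Since $\mathbb E|N|=\sqrt{2/\pi}$, the ratio there is $\frac2\pi\Gamma(1+1/\alpha)\Gamma(1-1/\alpha)$. Euler's reflection formula gives the result. ∎

**Table 1.** The least scale at which the SaS mechanism dominates the Gaussian mechanism, and the resulting ratio of mean absolute errors.

| $\alpha$ | $\gamma/\sigma$ | Error ratio |
|---|---|---|
| 2 | 0.70711 | 1 |
| 1.99 | 0.70717 | 1.0051 |
| 1.95 | 0.70749 | 1.0265 |
| 1.9 | 0.70801 | 1.0562 |
| 1.8 | 0.70955 | 1.1283 |
| 1.5 | 0.72029 | 1.5396 |
| 1 | 0.79788 | $\infty$ |

Zawacki and Abed compare the two mechanisms at equal scales, $\gamma=\sigma/\sqrt2$. Since $c_\alpha>1/\sqrt2$ for $1\le\alpha<2$, that scale is never enough for domination. Table 1 shows that the necessary correction is very small near $\alpha=2$.

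## 7. Concluding Remarks

For $1\le\alpha\le2$, one number decides whether the SaS mechanism is at least as private as a given Gaussian mechanism on all queries: the height of its density at the origin. Once the peaks are matched, every guarantee deduced from the Gaussian trade-off curve, including adaptive composition, holds for the stable mechanism in every dimension. For $1\le\alpha<2$, the mechanism also keeps the pure guarantee of Zawacki and Abed, with its own budget $\varepsilon$.

The results concern independent coordinates, and the error comparison concerns the mean absolute error only. Analyses that use properties of Gaussian noise beyond its trade-off curve do not transfer automatically. The constant $c_\alpha$ is optimal uniformly over queries, but we have not determined the smallest $\mu$ for a fixed query whose sensitivity is large relative to $\gamma$. For scalar queries and $1\le\alpha<2$, we conjecture that the midpoint test used in Theorem 16 determines it.
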